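# A Short Proof that Diffusion Noise Strictly Strengthens 1-WL Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Jang, Park, Mo, and Ahn that their diffusion model for structured node classification (DPM-SNC) distinguishes strictly more graphs than its 1-WL backbone. We give a two-paragraph proof. Nothing is lost, because the noise can be erased from the colors. Something is gained, because the noise has the same sum over the closed neighborhoods of adjacent nodes in a triangle, while in a hexagon two such sums differ by $z_1-z_4$. The proof needs only that distinct nodes can receive different noise. It therefore covers at once the finite augmentations of the original proof, Gaussian noise, and the graph-dependent states of the reverse diffusion.

## 1 Introduction

We consider the problem of telling non-isomorphic graphs apart, a standard measure of the expressive power of graph neural networks (GNNs). Message-passing GNNs can at best match the 1-dimensional Weisfeiler-Lehman (1-WL) test on this problem [1, 2]. Jang et al. [3, Theorem 1] showed that a GNN attaining this bound becomes strictly stronger inside DPM-SNC, where each node carries a random latent value.

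Their proof is indirect. It introduces an aggregated test, AGG-WL, and uses a reserved token to show that this test contains 1-WL. It then runs color refinement on marked copies of example graphs, and finally transfers the conclusion to DPM-SNC.

**Contribution.** We prove the theorem directly. The key idea is to find an identity that *every* noise vector satisfies on one graph, and that fails on a 1-WL-equivalent graph as soon as two given entries differ. No node has to be identified or traced, and no expectation has to be computed. In summary:

- We prove the theorem from the definitions, with no auxiliary test, lemma, or case analysis. The only calculation is one subtraction (Section 4 and Appendix A.2).
- The same proof applies to discrete, continuous, correlated, and graph-dependent noise (Section 3.2).
- The strict superiority of AGG-WL over 1-WL follows as a special case (Appendix A.3).

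## 2 Related Work

**Node identifiers.** Murphy et al. [4] proved a strict gain over 1-WL by averaging over assignments of identifiers, and Hang et al. [5] proved one by sampling labels. Sato et al. [6] separate triangles from a hexagon by checking whether a node's random value reappears at depth three. Abboud et al. [7] proved universality under random initialization. Identifiers give a short route to a stronger conclusion for continuous noise, since distinct values expose the adjacency lists. That route does not cover the binary marks used in [3].

**Node marking.** The proof in [3] builds on the subgraph tests of Bevilacqua et al. [8]. Papp and Wattenhofer [9] and Zhang et al. [10] separate graphs by following a mark as it spreads. These arguments concern markings rather than general noise distributions.

**Random colors.** The closest recent result is due to Nerem et al. [11, Proposition 26]. Using i.i.d. noise with two colors, they separate unions of triangles from unions of hexagons with a depth-three network whose mean detects three-step returns of a random walk. Their hierarchy constructions also exploit non-monochromatic colorings of cycles.

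**Borrowed ingredients.** The pair of graphs we use is classical, and it is folklore that extra features can be ignored. The closed-neighborhood sum is the aggregation of GIN [1]. The noise vectors that our test misses are those lifted from a triangle to its double cover, an obstruction going back to Angluin [12]. What we add is the comparison of two adjacent sums, which we have not seen used for this purpose. It replaces the separate arguments in Table 1.

*Table 1: Proofs of a strict gain over 1-WL.*

| Argument | Noise | Work required |
|---|---|---|
| AGG-WL [3] | finite, with marks and a token | refine and compare marked copies |
| Identifiers [6, 7] | distinct values | recover a cycle or the whole graph |
| Marking [9, 10] | marked nodes | follow the mark through the rounds |
| Return probabilities [11] | two i.i.d. colors | build a depth-three network and find its mean |
| This paper | any non-degenerate law | subtract two sums |

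## 3 Diffusion Probabilistic Models as Isomorphism Tests

In this section, we recall what it means for DPM-SNC to distinguish two graphs (Section 3.1). We then isolate the one property of its noise that we use (Section 3.2).

### 3.1 Distinguishing graphs

Graphs $G=(\mathcal V,\mathcal E,\boldsymbol x)$ are finite and simple, with node attributes $x_v$. Given latent values $\boldsymbol z=(z_v)_{v\in\mathcal V}$ with $z_v\in\mathbb R^d$, we write $(G,\boldsymbol z)$ for the same graph with attributes $(x_v,z_v)$. Discrete symbols are coded as distinct vectors.

A *1-WL-GNN* is a network $f$ that gives two attributed graphs the same output exactly when 1-WL fails to distinguish them. As in [3], this applies to graphs both with and without latent values.

We use the formalization of [3, Appendix B.3.2], in which the output of DPM-SNC is the graph color computed by its backbone and the latent variable is marginalized:

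$$
p(\,\cdot\mid G)=\text{the distribution of } f(G,\boldsymbol z),\qquad \boldsymbol z\sim p(\boldsymbol z\mid G).
$$

DPM-SNC *distinguishes* $G$ and $H$ if $p(\,\cdot\mid G)\neq p(\,\cdot\mid H)$.

### 3.2 Latent distributions

We call the latent distribution *non-degenerate* if, on every graph,

$$
\Pr[z_u\neq z_v]>0\qquad\text{for all distinct nodes } u,v. \tag{1}
$$

This is no extra restriction on DPM-SNC, since each version of its latent variable satisfies (1):

- **Finite augmentations.** The proof in [3] draws $\boldsymbol z$ uniformly from a finite set $\mathcal Z^G$ that includes the single-node marks. The mark at $u$ gives $z_u\ne z_v$.
- **Gaussian noise.** If $\boldsymbol z\sim\mathcal N(\mathbf 0,\mathbf I)$, then $z_u\neq z_v$ almost surely.
- **Reverse diffusion.** Given the preceding state, each later state of the reverse process is Gaussian with covariance $\sigma_t^2\mathbf I$, where $\sigma_t>0$. Again $z_u\neq z_v$ almost surely, whatever the learned mean.

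These distributions also respect relabeling of the nodes, so isomorphic graphs are never distinguished.

## 4 Theoretical Analysis

In this section, we state the theorem of Jang et al. for every non-degenerate latent distribution. Let $C_6$ be the hexagon and $2C_3$ the disjoint union of two triangles, with the same attribute at all twelve nodes. They are non-isomorphic, since only $C_6$ is connected.

**Theorem 1.** *For every 1-WL-GNN $f$ and every non-degenerate latent distribution, DPM-SNC with backbone $f$ is strictly more powerful than $f$. Specifically:*

1. *it distinguishes every pair of graphs that $f$ distinguishes;*
2. *it distinguishes $C_6$ from $2C_3$, which $f$ does not.*

The complete proof is in Appendix A.2. For the first part, we erase the noise from the colors. For the second, each node adds up the noise on itself and its neighbors. Adjacent nodes of a triangle add up the same three values, while adjacent nodes of a hexagon share only two of their three summands.

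We remark that the backbone is fixed throughout. The proof shows that its output already contains the required information, so no weights are chosen for a particular pair of graphs.

## 5 Conclusion and Discussion

The strict gain of DPM-SNC over 1-WL follows from one linear identity that holds on triangles and fails on a hexagon. The identity does not refer to the distribution of the noise. The proof therefore applies to any latent variable model that appends non-degenerate noise to the input of a 1-WL-GNN.

**Limitations.** Like the original theorem, Theorem 1 concerns the distribution of the graph color. It does not assert that training finds a 1-WL-GNN, that discretized labels retain the distinction, or that zero-temperature inference gains power.

## A The 1-WL test and the expressiveness of DPM-SNC

### A.1 Preliminaries

Write $\{\!\{\cdot\}\!\}$ for a multiset and $u\sim v$ for adjacency. The 1-WL colors are

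$$
\chi^0(v)=x_v,\qquad \chi^{\ell+1}(v)=\bigl(\chi^\ell(v),\ \{\!\{\chi^\ell(u):u\sim v\}\!\}\bigr).
$$

We omit the usual injective hash, which only renames the colors. Let $\mathrm{WL}(G)$ be the sequence of multisets $\{\!\{\chi^\ell(v):v\in\mathcal V\}\!\}$ for $\ell\ge0$. A 1-WL-GNN is then characterized by

$$
f(G)=f(H)\iff \mathrm{WL}(G)=\mathrm{WL}(H). \tag{2}
$$

For continuous noise, we make the usual assumption that $f$ is Borel in $\boldsymbol z$, with values in a standard Borel space. The set of possible outputs on a graph is then analytic, so it has a well-defined probability under every output distribution.

### A.2 Proof of Theorem 1

*Proof.* In each part we show that, with positive probability, the first graph produces an output that the second cannot produce.

**Part 1.** Replacing each innermost pair $(x_v,z_v)$ by $x_v$ turns $\mathrm{WL}(G,\boldsymbol z)$ into $\mathrm{WL}(G)$. By (2), $f(G,\boldsymbol z)=f(H,\boldsymbol z')$ therefore implies $f(G)=f(H)$. So two graphs distinguished by $f$ have no output in common.

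**Part 2.** Both $C_6$ and $2C_3$ have six nodes, all of degree two. In each round all twelve nodes thus share one color, and $f(C_6)=f(2C_3)$. Now add the noise and put

$$
s_v=z_v+\sum_{u\sim v}z_u .
$$

The color $\chi^1(v)$ determines $s_v$, so $\chi^2(v)$ determines whether $v$ has a neighbor with a different sum. By (2), the output of $f$ determines whether *some two adjacent nodes have different sums*. On $2C_3$ this never happens, since $s_v$ is the total over the triangle containing $v$. On $C_6$, with nodes $1,\dots,6$ in cyclic order,

$$
s_2-s_3=(z_1+z_2+z_3)-(z_2+z_3+z_4)=z_1-z_4,
$$

which is nonzero with positive probability by (1). ∎

### A.3 Consequences

The following observations are not needed for Theorem 1.

**The AGG-WL test.** This test compares the multisets $\{\!\{\mathrm{WL}(G,\boldsymbol z):\boldsymbol z\in\mathcal Z^G\}\!\}$. Take $f=\mathrm{WL}$ and $\boldsymbol z$ uniform on $\mathcal Z^G$. Equal multisets give equal distributions, so Theorem 1 shows that AGG-WL is strictly more powerful than 1-WL, with or without the reserved token.

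**Finite depth and larger graphs.** The proof is unchanged if 1-WL is stopped after any fixed number $L\geq2$ of rounds. Part 2 also separates the cycle $C_{3k}$ from $k$ disjoint triangles for every $k\ge2$, which gives infinitely many examples.

**A single sample.** By rotating the last display, all sums on the hexagon agree exactly when $z_i=z_{i+3}$ for $i=1,2,3$. One sample therefore exposes the hexagon with probability $1$ for Gaussian noise or a single mark, and with probability $7/8$ for independent fair bits. The test never errs on the two triangles.
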